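# A short complexity proof for kernel function based interior-point methods for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Cho and Cho analyzed interior-point methods (IPMs) for $P_*(\kappa)$-horizontal linear complementarity problems based on two classes of kernel functions with an iterated exponential barrier term. For suitable kernel parameters and a strictly feasible starting point near the central path, they obtained $\mathcal O((1+2\kappa)\sqrt n\log n\log\frac{n\mu^0}{\epsilon})$ iterations for large-update methods and $\mathcal O((1+2\kappa)\sqrt n\log\frac{n\mu^0}{\epsilon})$ iterations for small-update methods. We give a short, self-contained proof for the same algorithms and the same step size. It rests on Taylor's formula and one inequality for the second derivative of the kernel, and does not use the theory of eligible kernel functions. It also gives explicit bounds, with smaller logarithmic factors, for all kernel parameters $p,r\ge1$.

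## 1 Introduction

Let $M,N\in\mathbf R^{n\times n}$, $q\in\mathbf R^n$ and $\kappa\ge0$. The $P_*(\kappa)$-horizontal linear complementarity problem (HLCP) asks for $(x;s)\in\mathbf R^{2n}$ with

$$-Mx+Ns=q,\qquad xs=0,\qquad (x;s)\ge0. \tag{1}$$

Here $\{M,N\}$ is a $P_*(\kappa)$-pair, that is,

$$-Mx+Ns=0\quad\Longrightarrow\quad x^Ts\ge-4\kappa\sum_{i:\,x_is_i\ge0}x_is_i. \tag{2}$$

The case in which $N$ is the identity is the $P_*(\kappa)$-linear complementarity problem (LCP) of Kojima *et al.* [1], which covers linear optimization (LO) and convex quadratic optimization.

Peng *et al.* [2, 3] obtained an $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ bound for large-update methods for LO by replacing the logarithmic barrier. Bai *et al.* [4] developed a general scheme of analysis for eligible kernel functions, and Amini and Peyghami [5] gave a simplified analysis of another class for LO. Kernel function methods were extended to $P_*(\kappa)$-LCPs by Cho and Kim [6] and to $P_*(\kappa)$-HLCPs by Wang and Bai [7]. El Ghami and Steihaug [8] and Lesaja and Roos [9] treated the eligible class for $P_*(\kappa)$-LCPs. Lee *et al.* [10] applied this scheme to (1) with the two classes in Table 1 below. More recently, Ma *et al.* [11] gave a simple analysis of a short-step method for $P_*(\kappa)$-LCPs and improved the dependence on $\kappa$. Their method uses a different search direction.

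The proof in [10], which follows the general scheme of [4, 9], has four parts.

- It verifies four eligibility conditions involving derivatives up to order three.
- It estimates two inverse functions.
- It uses a growth theorem from [4] to control the update of the barrier parameter.
- It uses a chain of step size lemmas from [6], ending with a monotonicity lemma that rests on the condition $2(\psi'')^2>\psi'\psi'''$.

We prove the complexity results of [10] without these tools. Of the eligibility conditions we keep only exponential convexity and the monotonicity of $\psi''$, both of which can be read off the formulas. The two classes turn out to differ by a scaling, so only one has to be analyzed. Coordinatewise estimates replace the growth theorem, and one application of Taylor's formula replaces the step size lemmas. The main new step is Lemma 4.1, where a two-case argument replaces both the inverse function estimate and the monotonicity lemma, and gives a sharper bound. No outside result is needed beyond elementary calculus and linear algebra.

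Several ingredients are known, and we reprove them. Lemma 2.1 goes back to [1]. Exponential convexity, the splitting of the kernel used in Lemma 3.3(i), and the counting argument of Theorem 3.5 come from [2, 3]. The quadratic bounds in Lemma 3.2(c) are standard [4]. The bounds in Lemmas 3.3 and 3.4 appear in [10] with other proofs. Our proof of Lemma 3.4 adapts the descent lemma for gradient methods, in the local form used by Li *et al.* [12, Proposition 3.2 and Lemma 3.3].

Section 2 describes the algorithm. Section 3 treats the kernel functions and the two kinds of iteration. Section 4 derives the iteration bounds and compares them with the formulas printed in [10], some of which need small corrections.

Notational conventions: products, quotients, square roots and inequalities of vectors are componentwise. We write $\mathbf e$ for the all-one vector, $e$ for Euler's number and $\|\cdot\|$ for the Euclidean norm. Throughout, $k:=1+2\kappa$.

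## 2 Preliminaries

A kernel function is a twice differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. For $(x;s)>0$, $\mu>0$ and a direction $(\Delta x;\Delta s)$, put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad d_x:=\frac{v\Delta x}{x},\qquad d_s:=\frac{v\Delta s}{s},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad \sigma:=\|\nabla\Psi(v)\|.$$

The search direction is defined by the linear system

$$-M\Delta x+N\Delta s=0,\qquad d_x+d_s=-\nabla\Psi(v). \tag{3}$$

**Lemma 2.1** *If $\{M,N\}$ is a $P_*(\kappa)$-pair and $-M\Delta x+N\Delta s=0$, then*

$$\|d_x\|^2+\|d_s\|^2\le k\|d_x+d_s\|^2 .$$

*Proof* Since $d_xd_s=\Delta x\Delta s/\mu$, condition (2) and the inequality $4ab\le(a+b)^2$ give $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$. Substitute this in $\|d_x\|^2+\|d_s\|^2=\|d_x+d_s\|^2-2d_x^Td_s$. □

In particular, the homogeneous version of the square system (3) has only the zero solution, so (3) is uniquely solvable.

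The function $-\psi'$ maps $(0,1]$ bijectively onto $[0,\infty)$. Define $\xi\in(0,1]$ and the default step size $\tilde\alpha$ by

$$-\psi'(\xi)=\Bigl(1+\frac1{\sqrt k}\Bigr)\sigma,\qquad \tilde\alpha:=\frac1{k\psi''(\xi)}. \tag{4}$$

This is the step size (22) of [10], where $\sigma$ is written $2\delta$.

**Algorithm 1** Kernel function based IPM for $P_*(\kappa)$-HLCP

```
Input: τ > 0, 0 < θ < 1, μ⁰ > 0, 0 < ε < nμ⁰, and (x⁰; s⁰) > 0
       with −Mx⁰ + Ns⁰ = q and Ψ(√(x⁰s⁰/μ⁰)) ≤ τ.
(x; s) := (x⁰; s⁰);  μ := μ⁰;
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;
    while Ψ(√(xs/μ)) > τ do              (inner iteration)
        compute (Δx; Δs) from (3) and the step size α from (4);
        (x; s) := (x; s) + α(Δx; Δs);
```

We count inner iterations, and we write

$$T:=\frac1\theta\log\frac{n\mu^0}{\epsilon}.$$

A large-update method has $\tau=\mathcal O(n)$ and $\theta\in(0,1)$ independent of $n$. A small-update method has $\tau=\mathcal O(1)$ and $\theta=\Theta(1/\sqrt n)$.

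## 3 The kernel functions

**Table 1 The kernel functions of [10], with $p\ge1$ and $r\ge1$**

| $j$ | $\psi_j(t)$ | $g_j(t)$ |
|---|---|---|
| 1 | $\dfrac{e(t^2-1)}2+\dfrac{e^{p(g_1(t)-e)}-1}{pr}$ | $e^{t^{-r}}$ |
| 2 | $\dfrac{t^2-1}2+\dfrac{e^{p(g_2(t)-1)}-1}{pr}$ | $e^{t^{-r}-1}$ |

**Lemma 3.1** *Algorithm* 1 *with $\psi_1$ and parameters $(p,r,\tau)$ has the same iterates as Algorithm* 1 *with $\psi_2$ and parameters $(ep,r,\tau/e)$.*

*Proof* Since $g_1=eg_2$, we have $\psi_1(t;p,r)=e\,\psi_2(t;ep,r)$. Multiplying a kernel by $e$ multiplies $\Psi$ and the search direction by $e$, leaves $\xi$ unchanged, and divides $\tilde\alpha$ by $e$. □

From now on $\psi:=\psi_2$. Put

$$g(t):=e^{t^{-r}-1},\qquad E(t):=e^{p(g(t)-1)},\qquad w(t):=g(t)t^{-r-1}.$$

These three functions are positive, decreasing, and equal to $1$ at $t=1$. From $g'=-rw$ and $E'=-prEw$ we get

$$\psi'(t)=t-Ew,\qquad \psi''(t)=1+Ew\bigl(prw+rt^{-r-1}+(r+1)t^{-1}\bigr). \tag{5}$$

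Let $c:=\psi''(1)=pr+2r+2$.

**Lemma 3.2** *The function $\psi$ has the following properties:*

(a) $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$ *for $t_1,t_2>0$;*

(b) *$\psi''$ is decreasing and $\psi''\ge1$;*

(c) *$(t-1)^2\le2\psi(t)\le\psi'(t)^2$ for $t>0$, and $2\psi(t)\le c(t-1)^2$ for $t\ge1$;*

(d) *$\psi''(t)\le cE(t)w(t)^2$ for $0<t\le1$.*

*Proof* The exponential of a convex function is convex. Hence $g(e^u)$, $E(e^u)$ and $\psi(e^u)$ are convex in $u$, which gives (a). Part (b) is immediate from (5).

By (b), Taylor's formula at $1$ gives the two comparisons with $(t-1)^2$ in (c). Taylor's formula at $t$ gives the remaining inequality:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

For $t\le1$ we have $t^{-1}\le t^{-r-1}\le w$ and $1\le Ew^2$, so (d) follows from (5). □

Summing (c) over the coordinates gives

$$\|v-\mathbf e\|\le\sqrt{2\Psi(v)}\le\sigma. \tag{6}$$

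An update of $\mu$ replaces $v$ by $\beta v$, where $\beta:=1/\sqrt{1-\theta}$.

**Lemma 3.3** *If $\Psi(v)\le\tau$, then*

(i) $\displaystyle\Psi(\beta v)\le\bar\Psi_{2,0}:=\frac{n\theta+2\tau+2\sqrt{2n\tau}}{2(1-\theta)}$,

(ii) $\displaystyle\Psi(\beta v)\le\tilde\Psi_{2,0}:=\frac{c\,(\sqrt{2\tau}+\theta\sqrt n)^2}{2(1-\theta)}$.

*Proof* The function $E$ is decreasing, and $\|v\|\le\sqrt n+\sqrt{2\tau}$ by (6). Hence

$$\Psi(\beta v)\le\Psi(v)+\frac{\beta^2-1}2\|v\|^2\le\tau+\frac{\theta(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}=\frac{n\theta+2\tau+2\theta\sqrt{2n\tau}}{2(1-\theta)},$$

which proves (i). For (ii), we claim that for every $t>0$,

$$\sqrt{2\psi(\beta t)}\le\beta\sqrt c\,\bigl(\sqrt{2\psi(t)}+\theta\bigr).$$

If $\beta t\le1$, this holds because $\psi(\beta t)\le\psi(t)$. If $\beta t>1$, it follows from Lemma 3.2(c) and $\beta t-1=\beta(t-\sqrt{1-\theta})\le\beta(t-1+\theta)$. Taking $t=v_i$ and using the triangle inequality, we get $\sqrt{2\Psi(\beta v)}\le\beta\sqrt c\,(\sqrt{2\tau}+\theta\sqrt n)$. □

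An inner iteration produces

$$x_+=\frac xv(v+\tilde\alpha d_x),\qquad s_+=\frac sv(v+\tilde\alpha d_s),\qquad v_+=\sqrt{(v+\tilde\alpha d_x)(v+\tilde\alpha d_s)}.$$

The default step keeps both factors of $v_+^2$ in the interval $[\xi,\infty)$, on which $\psi''$ is bounded. This gives the next lemma.

**Lemma 3.4** *An inner iteration preserves strict feasibility, and*

$$\Psi(v)-\Psi(v_+)\ge\frac{\sigma^2}{4k\psi''(\xi)}.$$

*Proof* Let $H:=\psi''(\xi)$, so that $\psi''\le H$ on $[\xi,\infty)$. For every $i$, (4) gives $\psi'(v_i)\ge-\sigma=\psi'(\xi)+\sigma/\sqrt k$. Thus $v_i\ge\xi$, and by the mean value theorem

$$v_i-\xi\ge\frac{\sigma}{\sqrt k\,H}=\tilde\alpha\sqrt k\,\sigma.$$

By Lemma 2.1 and (3), $\|d_x\|^2+\|d_s\|^2\le k\sigma^2$. Hence all coordinates of $v+\tilde\alpha d_x$ and $v+\tilde\alpha d_s$ are at least $\xi$. In particular $(x_+;s_+)>0$, and $-Mx_++Ns_+=q$ by (3). Lemma 3.2(a) and Taylor's formula on $[\xi,\infty)$ now give

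$$\begin{aligned}
\Psi(v_+)&\le\tfrac12\Psi(v+\tilde\alpha d_x)+\tfrac12\Psi(v+\tilde\alpha d_s)\\
&\le\Psi(v)+\frac{\tilde\alpha}2\nabla\Psi(v)^T(d_x+d_s)+\frac{\tilde\alpha^2H}4\bigl(\|d_x\|^2+\|d_s\|^2\bigr)\\
&\le\Psi(v)-\frac{\tilde\alpha\sigma^2}2+\frac{\tilde\alpha^2kH\sigma^2}4=\Psi(v)-\frac{\sigma^2}{4kH}.\qquad\square
\end{aligned}$$

The following count does not depend on the choice of kernel.

**Theorem 3.5** *Let $\Psi_0$ be an upper bound for $\Psi$ after every update of $\mu$, and let $\lambda>0$ and $0<\gamma\le1$. Suppose that every inner iteration starting with $\tau<\Psi(v)\le\Psi_0$ decreases $\Psi$ by at least $\lambda\Psi(v)^{1-\gamma}$. Then the total number of inner iterations is at most*

$$\frac{\Psi_0^\gamma}{\lambda\gamma}\lceil T\rceil .$$

*Proof* By induction, $\Psi\le\Psi_0$ throughout each inner loop. By the concavity of $u\mapsto u^\gamma$,

$$\Psi(v_+)^\gamma\le\Psi(v)^\gamma+\gamma\Psi(v)^{\gamma-1}\bigl(\Psi(v_+)-\Psi(v)\bigr)\le\Psi(v)^\gamma-\lambda\gamma.$$

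So each inner loop has at most $\Psi_0^\gamma/(\lambda\gamma)$ iterations. There are at most $\lceil T\rceil$ outer iterations, because $n\mu^0(1-\theta)^{\lceil T\rceil}<n\mu^0e^{-\theta T}=\epsilon$. □

## 4 Application to the kernel functions

It remains to find $\lambda$ for $\gamma=\frac12$. By Lemmas 3.4 and 3.2(d), we need an upper bound for $Ew^2$ at $\xi$. The product $Ew$ is controlled by $\sigma$, so it is enough to know that either $w$ is small or $E$ is large.

**Lemma 4.1** *Let $0<\tau<\Psi(v)\le\Psi_0$, and put*

$$L:=1+p^{-1}\log\bigl(1+2\sqrt{2\Psi_0}\bigr),\qquad \Lambda:=L(1+\log L)^{1+1/r}.$$

*Then*

$$\Psi(v)-\Psi(v_+)\ge\frac{\sqrt{\Psi(v)}}{(4\sqrt2+2/\sqrt\tau)\,kc\Lambda}.$$

*Proof* Let $z:=\sqrt{2\Psi(v)}$ and $\eta:=2+1/z$, and evaluate $g$, $E$ and $w$ at $\xi$. By (6), $z\le\sigma$. Hence (4) and (5) give

$$Ew=\xi-\psi'(\xi)\le1+2\sigma\le\eta\sigma.$$

If $g\le L$, then $w=g(1+\log g)^{1+1/r}\le\Lambda$, so

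$$Ew^2\le\Lambda\eta\sigma\le\Lambda\eta\sigma^2/z.$$

If $g>L$, then $E>e^{p(L-1)}\ge1+2z=\eta z$, so

$$Ew^2=(Ew)^2/E\le\eta\sigma^2/z.$$

Since $\Lambda\ge1$, Lemma 3.2(d) gives $\psi''(\xi)\le c\Lambda\eta\sigma^2/z$ in both cases. By Lemma 3.4,

$$\Psi(v)-\Psi(v_+)\ge\frac z{4\eta kc\Lambda}=\frac{\sqrt{\Psi(v)}}{\bigl(4\sqrt2+2/\sqrt{\Psi(v)}\bigr)kc\Lambda}.$$

The assumption $\Psi(v)>\tau$ finishes the proof. □

For $\psi_1$, the counterparts of the quantities in Lemma 3.3 are

$$\bar\Psi_{1,0}:=\frac{en\theta+2\tau+2\sqrt{2en\tau}}{2(1-\theta)},\qquad \tilde\Psi_{1,0}:=\frac{e(epr+2r+2)\bigl(\sqrt{2\tau/e}+\theta\sqrt n\bigr)^2}{2(1-\theta)}.$$

Let $\Psi_{j,0}$ be either $\bar\Psi_{j,0}$ or $\tilde\Psi_{j,0}$. As in [10], put

$$L_1:=e+p^{-1}\log\bigl(e+2\sqrt{2e\Psi_{1,0}}\bigr),\qquad L_2:=1+p^{-1}\log\bigl(1+2\sqrt{2\Psi_{2,0}}\bigr).$$

**Theorem 4.2** *Let a $P_*(\kappa)$-HLCP and an input of Algorithm* 1 *with $\tau\ge1$ be given, and let $p,r\ge1$. The total number of inner iterations is at most*

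$$4(1+2\kappa)(epr+2r+2)\,L_1(\log L_1)^{1+1/r}\,\Psi_{1,0}^{1/2}\,\lceil T\rceil\qquad\text{for }\psi_1, \tag{7}$$

$$16(1+2\kappa)(pr+2r+2)\,L_2(1+\log L_2)^{1+1/r}\,\Psi_{2,0}^{1/2}\,\lceil T\rceil\qquad\text{for }\psi_2. \tag{8}$$

*Proof* For $\psi_2$ and any $\tau>0$, Lemma 3.3, Lemma 4.1 and Theorem 3.5 with $\gamma=\frac12$ give the bound

$$\bigl(8\sqrt2+4/\sqrt\tau\bigr)\,kc\Lambda\,\Psi_0^{1/2}\,\lceil T\rceil,\qquad \Psi_0=\Psi_{2,0}. \tag{9}$$

For $\tau\ge1$ this implies (8), since $8\sqrt2+4<16$.

For $\psi_1$, Lemma 3.1 lets us apply (9) with the parameters $(ep,r,\tau/e)$. Then $c=epr+2r+2$, $\Psi_0=\Psi_{1,0}/e$ and $L\le L_1/e$, so $\Lambda\le e^{-1}L_1(\log L_1)^{1+1/r}$. Since $8\sqrt2+4\sqrt e<17.92<4e^{3/2}$, we obtain (7). □

**Corollary 4.3** *Under the assumptions of Theorem* 4.2*, let $\epsilon\le n\mu^0/2$. For both $\psi_1$ and $\psi_2$, the number of inner iterations is*

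(i) *$\mathcal O\bigl((1+2\kappa)\sqrt n\log n\log\frac{n\mu^0}\epsilon\bigr)$ for large-update methods with $r=1$ and $p=\Theta(\log n)$;*

(ii) *$\mathcal O\bigl((1+2\kappa)\sqrt n\log\frac{n\mu^0}\epsilon\bigr)$ for small-update methods with $p$ and $r$ fixed.*

*Proof* Since $T\ge\log2>\frac12$, we have $\lceil T\rceil\le2T$. In (i), take $\Psi_{j,0}=\bar\Psi_{j,0}=\Theta(n)$. In (ii), take $\Psi_{j,0}=\tilde\Psi_{j,0}=\mathcal O(1)$. In both cases $L_j=\mathcal O(1)$, and the bounds follow from (7) and (8). □

These are the main results of [10]. For large updates, that paper takes $r=1$ and

$$p=\log\Bigl(e+2\sqrt{2e\bar\Psi_{1,0}}\Bigr)\ \text{ for }\psi_1,\qquad p=\log\Bigl(1+2\sqrt{2\bar\Psi_{2,0}}\Bigr)\ \text{ for }\psi_2,$$

and both values are $\Theta(\log n)$. For small updates it takes $p=r=1$. Our proof also covers any step size rule that preserves positivity and decreases $\Psi$ at least as much as $\tilde\alpha$ does, such as an exact line search.

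**Remark 4.4** The explicit bounds compare with those of [10] as follows.

(i) Theorem 3.16 of [10] is printed with a single ceiling around the product, whereas its proof gives $\lceil\Psi_0^\gamma/(\lambda\gamma)\rceil\lceil T\rceil$. Theorem 3.5 implies the latter bound. The number of outer iterations has to be rounded separately, because one full outer iteration is performed however small $T$ is.

(ii) We have $epr+2r+2\le prL_1+2r+1$. Thus, for $\epsilon\le n\mu^0/2$, the bound (7) is at most

$$8(1+2\kappa)L_1(\log L_1)^{\frac{r+1}r}(prL_1+2r+1)\,\Psi_{1,0}^{1/2}\,T.$$

This is the expression in Step 6 of [10, Section 4] with the exponent of $\log L_1$ halved. Since $\log L_1\ge1$, both bounds printed there follow.

(iii) For $\psi_2$, Remark 4.1 of [10] states the formula of Step 6 with $L_2$ and $\Psi_{2,0}$ in place of $L_1$ and $\Psi_{1,0}$. We prove it with two corrections. First, $\log L_2$ must read $1+\log L_2$, in accordance with Lemma 3.3(ii) of [10]; as printed, the large-update expression under the ceiling tends to $0$ as $p\to\infty$. Second, the constant $8$ carried over from Step 6 omits the factor $1/\gamma=2$ of Theorem 3.16 of [10], and we use $16$. Since $\Psi_{2,0}\ge1$ gives $pr+2r+2\le prL_2+2r+1$, the bound (8) implies the corrected formula, rounded as in (i).

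(iv) For fixed parameters the improvement is more than a constant factor. For large-update methods with $p=r=1$, under the assumptions of Corollary 4.3, Theorem 4.2 gives

$$\mathcal O\Bigl((1+2\kappa)\sqrt n\,\log n\,(\log\log n)^2\log\frac{n\mu^0}\epsilon\Bigr).$$

The formulas of [10] have $(\log n)^2(\log\log n)^4$ in place of $\log n\,(\log\log n)^2$.

## References

1. Kojima, M, Megiddo, N, Noma, T, Yoshise, A: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
2. Peng, J, Roos, C, Terlaky, T: A new and efficient large-update interior-point method for linear optimization. Preprint, TU Delft and McMaster University, Optimization Online (2001)
3. Peng, J, Roos, C, Terlaky, T: Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms. Princeton University Press, Princeton (2002)
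4. Bai, YQ, El Ghami, M, Roos, C: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**, 101-128 (2004)
5. Amini, K, Peyghami, MR: An interior point method for linear programming based on a class of kernel functions. Bull. Aust. Math. Soc. **71**, 139-153 (2005)
6. Cho, GM, Kim, MK: A new large-update interior point algorithm for $P_*(\kappa)$ LCPs based on kernel functions. Appl. Math. Comput. **182**, 1169-1183 (2006)
7. Wang, GQ, Bai, YQ: Polynomial interior-point algorithms for $P_*(\kappa)$ horizontal linear complementarity problem. J. Comput. Appl. Math. **233**, 248-263 (2009)
8. El Ghami, M, Steihaug, T: Kernel-function based primal-dual algorithms for $P_*(\kappa)$ linear complementarity problems. RAIRO Oper. Res. **44**, 185-205 (2010)
9. Lesaja, G, Roos, C: Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. SIAM J. Optim. **20**, 3014-3039 (2010)
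10. Lee, YH, Cho, YY, Cho, GM: Kernel function based interior-point methods for horizontal linear complementarity problems. J. Inequal. Appl. **2013**, 215 (2013)
11. Ma, H, Végh, LA, Vladu, A: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
12. Li, H, Qian, J, Tian, Y, Rakhlin, A, Jadbabaie, A: Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264 (2023)
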